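# How Terrible Can a Valid Instrument Be? The Statistical Limits of Safe Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to improve an endogenous continuous treatment safely, to first order, when a valid instrument does not identify the response. A safe rule must at least detect that the instrument moves the mean outcome. We prove that detection is also sufficient. Suppose the response is $s$-Hölder in a $d$-dimensional treatment, with $s>1+d/2$. Then, for every class of data distributions satisfying an overlap condition, the sample complexities of safe improvement and of detection agree up to a constant. The instrument may take values in any space, and its first stage is unknown. The proof converts an arbitrary significance test into a policy direction. The smoothness threshold is sharp: below it, improvement can require the detection sample size raised to the power $d/(2s-2)$, and this exponent is optimal. We also determine how much can be gained. For smooth responses and finite-valued instruments, one algorithm matches the certified gain of every competitor at every distribution, up to a $\log\log n$ factor in sample size. For binary instruments we find the minimax regret relative to the identified gradient energy at every smoothness level.

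## 1 Introduction

Many available instruments, such as a lottery or the identity of a caseworker, are too coarse or too weak to reveal how an outcome responds to a continuous treatment. Lin and Syrgkanis (2026) showed that such instruments can still support a decision. In the model $Y(x)=g(x)+U$ with $\mathbb E[U\mid Z]=0$, moving the treatment from $X$ to $X+\epsilon a(X)$ has first-order effect

$$I(a)=\mathbb E[\nabla g(X)\cdot a(X)].$$

Among the responses compatible with the data, take the one of least gradient energy. Its gradient has effect at least $\kappa$, the value of that minimum, whichever compatible response is true. Under a Poincaré inequality, $\kappa>0$ as soon as the reduced form $r(Z)=\mathbb E[Y\mid Z]$ is not constant.

Their finite-sample guarantees ask for much more than this population condition. The signal must exceed both the Rademacher complexity of a class of instrument functions and the estimation radius of the gradient class. They give no lower bounds. *With $n$ observations, how weak can an instrument be and still support a safe improvement, and how much of $\kappa$ can be secured?*

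We answer these questions for $s$-Hölder responses on $[0,1]^d$. Write $\alpha=s-1$ for the smoothness of the gradient.

**Safe improvement is equivalent to detection.** For a class $\mathcal P$ of distributions, let $n_{\rm det}$ be the sample size needed to reject a constant reduced form. Let $n_{\rm imp}$ be the sample size needed by a rule that improves the policy on $\mathcal P$ and is safe on the whole model. Under an overlap condition, our main result (Theorem 6.2) is

$$n_{\rm det}\ \le\ n_{\rm imp}\ \lesssim\ \begin{cases} n_{\rm det}, & \alpha>d/2,\\ n_{\rm det}\log^2(2n_{\rm det}), & \alpha=d/2,\\ n_{\rm det}^{\,d/(2\alpha)}, & \alpha<d/2.\end{cases}$$

No structure on $Z$, source condition or class of test functions appears. For smooth responses, whatever makes the reduced form detectable also makes the policy improvable. If the first stage has rank one, a further $\log\log$ factor secures any fixed fraction of the best safe gain.

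**The smoothness threshold is sharp.** For $\alpha<d/2$ the exponent $d/(2\alpha)$ cannot be lowered, even for a binary instrument (Theorem 6.4). The $t$-statistic of the intent-to-treat effect can grow polynomially in $n$ while every proposed direction fails with probability at least $1/3$.

**Approaching the identified gradient energy.** Let $\kappa(t)$ be the least energy of a response that violates the moments by at most $t$. For finite-valued instruments and $\alpha>d/2$, our algorithm certifies the gain corresponding to $\kappa(C\sqrt{\log\log n/n})$, with no additive remainder. At every nondegenerate distribution, no valid rule certifies more than the gain corresponding to $\kappa(c/\sqrt n)$ (Theorem 7.1). For a binary instrument with intent-to-treat effect of order $\sqrt\kappa$, the minimax regret is

$$\min\Big\{\kappa,\ \sqrt{\kappa/n}+(\kappa/n)^{2\alpha/(2\alpha+d)}\Big\},$$

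up to constants, and up to one logarithm at $\alpha=d/2$ (Theorem 7.2).

**Scope.** All guarantees concern first-order effects and use a known smoothness bound. The conversion of a general test is efficient in samples, but need not be efficient in computation. The subsequent policy step is one pass of stochastic gradient descent.

**Organization.** Section 2 gives an example and Section 3 reviews related work. Section 4 sets up the problem. Section 5 constructs the algorithm and its certificate. Section 6 establishes the equivalence and its threshold, and Section 7 treats the size of the gain. Longer proofs are in the appendices.

## 2 An Illustrative Example

Patients are assigned uniformly at random to one of $m$ clinics, indexed by $Z$. Clinics affect outcomes only through the vector of doses $X$. The mean outcome varies across clinics with a small standard deviation $R$. Suppose $\alpha>d/2$ and $\kappa\asymp R^2$.

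With the standard complexity estimates for a Hölder ball, the bounds of Lin and Syrgkanis become positive at a sample size of order

$$m/R^2+R^{-2-d/\alpha}.$$

The first term is the cost of estimating the clinic means. The second comes from the critical radius of the gradient class. Corollary 6.3 shows that the correct order is

$$\sqrt m/R^2 .$$

The dimension of the dose has left the exponent. When $m\gg R^{-4}$, a safe improvement is found although most clinics have no patient in the sample.

Two observations explain this. First, the clinic scores

$$\hat q(z)=\frac mn\sum_{i\le n}Y_i1\{Z_i=z\}\tag{1}$$

are mostly noise, yet their covariance with a fresh outcome is already significant. Second, one such function is enough to construct a direction. The reason is that the direction has to be evaluated against only one response, the true one. An online algorithm exploits this and needs no uniform control over the gradient class.

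In a general model there is no formula like (1). Theorem 6.1 extracts the required function from any test.

## 3 Related Work

**Safe policy learning.** The closest work is Lin and Syrgkanis (2026). The model, the energy $\kappa$ and its relaxed version, the maximin interpretation and the dual representation are theirs. We supply lower bounds and procedures that attain them. Kallus and Zhou (2018) and Pu and Zhang (2021) study policy choice under other forms of partial identification. Tan, Blanchet and Syrgkanis (2026) bound the effects of given policies with instruments. Koch et al. (2026) study policy learning when effects are small relative to noise.

**Weak and many instruments.** Inference through the reduced form goes back to Anderson and Rubin (1949). The $\sqrt m$ boundary is familiar in testing (Ingster and Suslina, 2003; Paninski, 2008) and in linear models with many weak instruments (Mikusheva and Sun, 2022). Here the response is nonparametric and unidentified, and the output is a policy.

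**From testing to prediction.** Hybrid arguments turn distinguishers into predictors (Yao, 1982). Vadhan (2017) and Kothari and Livni (2018) use them to obtain learners from refuters, with a polynomial loss in sample size. Theorem 6.1 follows this idea with two additional requirements. It may lose only a constant factor. Its predictor must also depend on the instrument alone, although the test may use the endogenous treatment. We meet both with a signed interpolation and Hoeffding's (1948) decomposition.

**Online learning.** We use projected online gradient descent (Zinkevich, 2003) and online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004). The objective is an adversarial moment criterion, as in Dikkala et al. (2020). The use of self-bounding gradients follows Srebro, Sridharan and Tewari (2010).

**Lower bounds.** Theorem 7.1 is a modulus-of-continuity statement in the tradition of Donoho (1994). Theorem 6.4 uses Poissonization and moment matching, as in Wu and Yang (2016). A random gradient field cannot be specified independently on each cell, and we handle this constraint with a cluster expansion.

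## 4 Problem Statement and Preliminaries

We observe independent copies of $W=(X,Z,Y)$, with $X\in[0,1]^d$, $Y\in[0,1]$, and $Z$ in an arbitrary measurable space. The response satisfies

$$\mathbb E[Y-g(X)\mid Z]=0.\tag{2}$$

Write $\mu=\mathbb EY$, $\|a\|^2=\mathbb E|a(X)|^2$ and $\mathcal E(h)=\|\nabla h\|^2$. The identified gradient energy $\kappa$ is the infimum of $\mathcal E(h)$ over the solutions $h\in H^1$ of (2). We abbreviate $\operatorname{Cov}(q(Z),h(X))$ to $\operatorname{Cov}(q,h)$.

To fix the scale of a direction, define its *gain*

$$J(a)=I(a)-\tfrac12\|a\|^2=\tfrac12\mathcal E(g)-\tfrac12\|a-\nabla g\|^2 .$$

If $J(a)\ge v>0$, then $I(a)/\|a\|\ge\sqrt{2v}$. In these units, the maximin theorem of Lin and Syrgkanis says that the best gain guaranteed in the population is $\kappa/2$. We write $J_f$ for the gain with $f$ in place of $g$.

**Definition 4.1 (Model).** Fix $s>1$. The class $\mathcal G_s$ is the unit ball of the Hölder space $C^s([0,1]^d)$ plus arbitrary constants. The model $\mathcal M_s$ consists of the pairs $(P,g)$ that satisfy (2), with $g\in\mathcal G_s$ and with the density of $X$ between $1/4$ and $4$.

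The density is unknown and need not be smooth. Its bounds give the Poincaré inequality

$$\operatorname{Var}(h(X))\le C_P\,\mathcal E(h).\tag{3}$$

**Definition 4.2 (Sample complexities).** A rule returns a direction $\hat a$ or abstains. It is *$\eta$-safe* if, everywhere in $\mathcal M_s$, it returns a direction with $I(\hat a)\le0$ with probability at most $\eta$. Let $\mathcal P$ be any class of laws occurring in $\mathcal M_s$.

- $n_{\rm imp}(\mathcal P)$ is the least sample size at which some $1/10$-safe rule returns a direction with probability at least $9/10$ under every $P\in\mathcal P$.
- $n_{\rm det}(\mathcal P)$ is the least sample size at which some test has power at least $9/10$ on $\mathcal P$ and level $1/10$ on the laws in $\mathcal M_s$ with constant reduced form. The test may use all of $W$.

**Assumption 4.3 (Overlap).** There are a constant $A$ and a finite signed measure $\nu$ on $[0,1]$, with $\int d\nu=0$ and $\int y\,d\nu=1$, such that every $P\in\mathcal P$ satisfies, almost surely,

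$$P(dx,dy\mid Z)\ge A^{-1}\,dx\,|\nu|(dy),\qquad |r(Z)-\mu|\le 1/(4A).$$

For a binary outcome one takes $\nu=\delta_1-\delta_0$. The second inequality limits how strongly any instrument value moves the outcome. Only Theorems 6.1 and 6.2 require this assumption.

Unless stated otherwise, constants $C,c>0$ depend only on $s$, $d$ and the constants named in the assumptions.

## 5 Policy Improvement with an Observable Certificate

### 5.1 The algorithm

**Assumption 5.1 (Approximating class).** $\mathcal H$ is a Hilbert space of $C^1$ functions. For some $S\ge1$, both $|h(x)|$ and $|\nabla h(x)|$ are at most $\sqrt S\|h\|_{\mathcal H}$. The set $\mathcal V$ is a closed convex subset of the unit ball containing zero. For some $g^\circ\in\mathcal V$ and constant $c_g$, both $|g-c_g-g^\circ|$ and $|\nabla g-\nabla g^\circ|$ are everywhere at most $\varepsilon$.

**Lemma 5.2 (Hölder responses).** *For each dyadic $K\ge1$ there is a space $\mathcal H_K$ whose unit ball satisfies Assumption 5.1 for all $g\in\mathcal G_s$, with*

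$$\varepsilon\lesssim K^{-\alpha},\qquad S\lesssim\Sigma_K^2,\qquad \Sigma_K=\sum_{1\le 2^j\le K}2^{j(d/2-\alpha)}.$$

*In $\mathcal M_s$, this ball also contains a minimizer of $\mathcal E(g-f)$ over $f\in\mathcal H_K$. If $\alpha>d/2$, one may take $K=\infty$, $\varepsilon=0$, and $\mathcal V$ the Hölder unit ball.*

Fix $0<\gamma\le1/100$ and start from $h_1=0$. In round $t=1,\dots,n$, choose any function $q_t$ of the instrument using only earlier data. Draw two fresh observations $W_t,W_t'$ and set

$$\omega_t=\tfrac12\big(q_t(Z_t)-q_t(Z_t')\big),\qquad e_t(h)=\big(Y_t-h(X_t)\big)-\big(Y_t'-h(X_t')\big),$$

$$\mathcal L_t(h)=\tfrac12|\nabla h(X_t)|^2+\omega_te_t(h),\qquad u_t=|\nabla h_t(X_t)|^2 .$$

Let $G_t$ be the gradient of $\mathcal L_t$ in $\mathcal H$ at $h_t$. Let $h_{t+1}$ be the projection of $h_t-(\gamma/S)G_t$ onto $\mathcal V$. The output is the direction $\hat a=\nabla\bar h$, where $\bar h=n^{-1}\sum_th_t$, and the certificate

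$$\hat v=\frac1n\sum_t\big[\mathcal L_t(h_t)-8\gamma(u_t+\omega_t^2)\big]-\frac{3\delta^2}{\gamma},\qquad \delta^2=\frac{S\log(3/\eta)}n+\varepsilon^2 .\tag{4}$$

**Theorem 5.3 (Validity of the certificate).** *Under (2) and Assumption 5.1, $J(\hat a)\ge\hat v$ with probability at least $1-\eta$. This holds for every law of $(X,Z)$ and every way of choosing the $q_t$.*

Returning $\hat a$ only when $\hat v>0$ is therefore $\eta$-safe. We may also run several versions on the same data, divide $\eta$ among them, and keep the largest certificate.

### 5.2 One instrument function suffices

**Definition 5.4 (Witness).** A function $q$ of the instrument is a *witness of order $n_0$*, with constant $C_1$, if

$$\operatorname{Cov}(q,Y)\ge\frac1{C_1n_0},\qquad \operatorname{Var}(q)\le C_1\operatorname{Cov}(q,Y).$$

A witness has covariance at least of order $n_0^{-1/2}$ with the outcome, per unit of its standard deviation. Let $\kappa_q=\inf\{\mathcal E(h):\operatorname{Cov}(q,Y-h)=0\}$ be the energy identified by this single moment.

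**Proposition 5.5 (From a witness to a gain).** *Let $(P,g)\in\mathcal M_s$, let Assumption 5.1 hold, and let $\eta\le1/10$. Let $q$ be a witness of order $n_0$, and run the algorithm with $q_t=\beta q$.*

*(a) There are constants $\beta,c>0$, depending only on $C_1$ and $C_P$, such that if $\gamma=1/100$ and $\delta^2\le c/n_0$, then $\hat v\ge c/n_0$ with probability at least $0.94$.*

*(b) For each $\vartheta\in(0,1)$ there is a known grid of $O_\vartheta(\log^2(2n_0))$ pairs $(\beta,\gamma)$ with the following property. If $\delta^2\le c\vartheta^2/n_0$, then one pair gives $\hat v\ge(1-\vartheta)\kappa_q/2$ with probability at least $0.94$.*

## 6 Safe Improvement Is Equivalent to Detection

### 6.1 Converting a test into a policy

**Theorem 6.1 (Every test yields a witness).** *Let $\mathcal P$ satisfy Assumption 4.3, and let $n_0=n_{\rm det}(\mathcal P)<\infty$. From $Cn_0$ observations one can construct a function $\hat q$ that is a witness of order $n_0$ with probability at least $0.97$ under every $P\in\mathcal P$. The constants $C$ and $C_1$ depend only on $A$.*

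The proof differentiates the power of the test along a path that removes the reduced form. We cannot sample from this path, because $r$ is unknown. But the path is linear in $P$, so its derivative has an unbiased estimator. The variance of the order-$k$ component of that estimator is inflated exponentially in $k$. Averaging over a constant multiple of the sample cancels the inflation.

Say that the first stage has *rank one* if $\mathbb E[h(X)\mid Z]-\mathbb Eh(X)=\lambda(Z)\,b(h)$ for a function $\lambda$ and a linear functional $b$. This covers all binary instruments. It also covers any instrument that changes the mixing proportion of two dose distributions. Let $\Gamma(n)$ equal $1$, $\log^2(2n)$ or $n^{d/(2\alpha)-1}$ according as $\alpha>d/2$, $\alpha=d/2$ or $\alpha<d/2$.

**Theorem 6.2 (Main theorem).** *Let $\mathcal P$ satisfy Assumption 4.3, and let $n_0=n_{\rm det}(\mathcal P)<\infty$. Then*

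$$n_0\le n_{\rm imp}(\mathcal P)\le Cn_0\Gamma(n_0).$$

*Safety at any level $\eta\le1/10$ costs a further factor $\log(1/\eta)$. With $C_\vartheta n_0\Gamma(n_0)\log(\log(2n_0)/\eta)$ observations, there is also a certificate, valid at level $\eta$, such that*

$$P\big(\hat v\ge(1-\vartheta)\kappa/2\big)\ge9/10$$

*under every $P\in\mathcal P$ whose first stage has rank one.*

*Proof.* Given a safe rule, reject when it returns a direction. A law with constant reduced form is compatible with a constant response, for which $I\equiv0$. The test thus has level $1/10$, and $n_0\le n_{\rm imp}$.

Conversely, construct $\hat q$ by Theorem 6.1. Apply Lemma 5.2 with $K$ a large multiple of $n_0^{1/(2\alpha)}$, so that $S\lesssim\Gamma(n_0)$. Then $CSn_0\log(1/\eta)$ fresh observations give $\delta^2\le c/n_0$. Theorem 5.3 gives safety. Proposition 5.5(a) gives $\hat v>0$ with probability at least $0.97\cdot0.94>0.9$.

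For a rank-one first stage, $\operatorname{Cov}(q,Y-h)=\mathbb E[q\lambda]\,b(g-h)$. A witness has $\mathbb E[q\lambda]\ne0$. Its single moment is therefore equivalent to (2) up to an additive constant, and $\kappa_q=\kappa$. The last claim follows from Proposition 5.5(b), after enlarging $K$ by a constant and dividing $\eta$ over the grid. ∎

When a witness is available directly, overlap is unnecessary.

**Corollary 6.3 (Many instrument values).** *Let $\alpha>d/2$, $m\ge2$ and $R\le c$. Let $\mathcal P$ contain all laws in $\mathcal M_s$ with $Z$ uniform on $m$ values and $\operatorname{Var}r(Z)\ge R^2$. Then $n_{\rm imp}(\mathcal P)\asymp\sqrt m/R^2$.*

### 6.2 Sharpness of the smoothness threshold

Let $\mathcal P_R$ consist of the laws in $\mathcal M_s$ with binary $Z$ and $Y$, treatment density in $[1/2,2]$, and

$$P(Z=1\mid X)=\tfrac14+\tfrac12X_1,\qquad P(Y=1\mid X,Z)=\tfrac12+RZ.$$

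For small $R$, Assumption 4.3 holds with $A=24$. Thresholding the sample covariance of $Z$ and $Y$ shows that $n_{\rm det}(\mathcal P_R)\lesssim R^{-2}$.

**Theorem 6.4 (Detection without improvement).** *Let $\alpha<d/2$ and $\zeta>0$, and let $R$ be sufficiently small. For every rule using at most $R^{-d/\alpha+\zeta}$ observations, there is $(P,g)\in\mathcal M_s$ with $P\in\mathcal P_R$ such that*

$$P\big(I(\hat a)>0\big)\le2/3 .$$

*Together with Theorem 6.2, this gives $n_{\rm imp}(\mathcal P_R)=R^{-d/\alpha+o(1)}$.*

In $\mathcal P_R$, the only unknown feature of the observable law is the treatment density $p$. The instrument constrains increments of $g$, whereas the policy effect depends on $p\nabla g$. Below the sampling resolution, the two factors can be correlated so that $g$ rises on average while $p\nabla g$ has posterior mean zero everywhere.

## 7 Approaching the Identified Gradient Energy at the Optimal Rate

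### 7.1 Optimality at every distribution

Let $\psi$ map the instrument into the unit ball of a separable Hilbert space. Define

$$\Delta(h)=\|\operatorname{Cov}(\psi(Z),Y-h(X))\|,\qquad \kappa(t)=\inf\{\mathcal E(h):h\in\mathcal V,\ \Delta(h)\le t\}.$$

For finite-valued $Z$, take $\psi$ to be the vector of indicators.

**Theorem 7.1 (The largest certifiable gain).** *Suppose (2), (3) and Assumption 5.1 hold with $\varepsilon=0$.*

*(a) There is a rule using $2n$ observations for which each of the events*

$$J(\hat a)\ge\hat v,\qquad \hat v\ge\tfrac12\,\kappa\bigg(C\sqrt{\frac{S\log(3(1+\log_2n)/\eta)}{n}}\bigg)$$

*has probability at least $1-\eta$. The constant $C$ depends only on $C_P$, which the rule does not use.*

*(b) Let $Z$ be finite-valued, and suppose $P(Z=z)$ and $\mathbb E[\operatorname{Var}(Y\mid X,Z)\mid Z=z]$ are at least $\pi_0>0$ for all $z$. Consider any rule using $n$ observations whose certificate is valid at level $\eta$ whenever the response lies in $\mathcal V+\mathbb R$. Then, for a constant $c=c(\eta,\pi_0)>0$,*

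$$P\big(\hat v>\tfrac12\kappa(c/\sqrt n)\big)\le2\eta .$$

*This holds even if the rule knows the law of $(X,Z)$.*

Neither part needs a source condition or a lower bound on instrument strength.

### 7.2 Minimax regret

Consider the pairs in $\mathcal M_s$ for which $Z$ is a fair coin, $R\le|r(1)-r(0)|\le2R$, and $\kappa\le C_0R^2$. Here $C_0$ is a sufficiently large fixed constant. By (3), $\kappa\asymp R^2$ on this class. Let $\mathfrak R_n(R)$ be the infimum of the numbers $\rho$ for which some rule has $\kappa/2-J(\hat a)\le\rho$ with probability at least $9/10$ throughout the class.

**Theorem 7.2 (Minimax regret).** *For $R\le c$ and $\alpha\neq d/2$,*

$$\mathfrak R_n(R)\asymp\min\Big\{R^2,\ \frac R{\sqrt n}+\Big(\frac{R^2}n\Big)^{2\alpha/(2\alpha+d)}\Big\}.$$

*For $\alpha=d/2$, the lower bound holds, and the upper bound holds with an additional factor $\log(2n)$.*

For fixed $R$ and $\alpha<d/2$, the rate is $n^{-2\alpha/(2\alpha+d)}$. This is polynomially faster than the rate $n^{-\alpha/d}$ that the Rademacher bound of Lin and Syrgkanis gives on the Hölder ball.

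# Proofs of Main Results

## A Proofs of Results in Section 5

### A.1 Proof of Lemma 5.2

Take a boundary-adapted orthonormal wavelet basis of the cube with regularity greater than $s$, whose level zero includes the constants in its span. We use three standard facts (Cohen, 2003).

- A function in the Hölder unit ball has coefficients $|h_{jk}|\lesssim2^{-j(s+d/2)}$, and level $j$ has $O(2^{jd})$ coefficients.
- At each point, boundedly many level-$j$ basis functions are nonzero. Their values and gradients are $O(2^{j(1+d/2)})$.
- $\|h\|_{H^1}^2\asymp\sum4^jh_{jk}^2$.

Let $\mathcal H_K$ be the span of the levels with $2^j\le K$, with norm

$$\|h\|_{\mathcal H}^2=c_1\Sigma_K^{-1}\sum_{j,k}2^{j(s+1+d/2)}h_{jk}^2 .$$

Cauchy–Schwarz gives $S\lesssim\Sigma_K^2/c_1$. The truncation $g^\circ$ of $g-c_g$ has $\|g^\circ\|_{\mathcal H}^2\lesssim c_1$ and $\varepsilon\lesssim K^{-\alpha}$.

Let $f$ minimize $\mathcal E(g-f)$ over $\mathcal H_K$, with its constant chosen so that $\int(f-g^\circ)=0$. Then $\mathcal E(f-g^\circ)\le\varepsilon^2$, so $\|f-g^\circ\|_{H^1}\lesssim K^{-\alpha}$. Hence

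$$\|f-g^\circ\|_{\mathcal H}^2\lesssim c_1\Sigma_K^{-1}K^{\alpha+d/2}K^{-2\alpha}\le c_1 .$$

For small $c_1$, both $g^\circ$ and $f$ lie in the unit ball. If $\alpha>d/2$, then $\Sigma_\infty<\infty$. The Hölder ball is then a convex subset of the unit ball of $\mathcal H_\infty$, and it is closed because it is closed under uniform limits. ∎

### A.2 Proof of Theorem 5.3

Write $\iota=\log(3/\eta)\ge1$ and $\bar u_t=\mathcal E(h_t)$. Fix any deterministic $f\in\mathcal V$.

**Regret.** We have $\|G_t\|_{\mathcal H}^2\le S(\sqrt{u_t}+2|\omega_t|)^2\le5S(u_t+\omega_t^2)$. Expanding $\|h_{t+1}-f\|_{\mathcal H}^2$ and summing gives

$$\sum_t\langle G_t,h_t-f\rangle\le\frac S{2\gamma}+\frac52\gamma\sum_t(u_t+\omega_t^2).$$

Put $j_t=\nabla h_t(X_t)\cdot\nabla f(X_t)-u_t/2$. Its conditional mean given the past is $J_f(\nabla h_t)$. Direct substitution shows that

$$j_t=\mathcal L_t(h_t)-\omega_te_t(f)-\langle G_t,h_t-f\rangle .$$

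**Concentration.** Martingale differences with $|\xi_t|\le S/\gamma$ satisfy, with probability at least $1-\eta/3$,

$$\sum\xi_t\le\frac\gamma S\sum\mathbb E_{t-1}\xi_t^2+\frac{S\iota}\gamma .$$

This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality. Apply it to $\bar u_t-u_t$, using $0\le u_t\le S$, to obtain

$$\sum u_t\ge(1-\gamma)\sum\bar u_t-S\iota/\gamma .\tag{5}$$

Apply it also to $j_t-J_f(\nabla h_t)$, using $|j_t|\le\frac32\sqrt{Su_t}$, to obtain

$$\sum J_f(\nabla h_t)\ge\sum j_t-\tfrac94\gamma\sum\bar u_t-S\iota/\gamma .$$

By (5), $\sum\bar u_t\le2\sum u_t+2S\iota/\gamma$. Combining these bounds shows that, with probability at least $1-2\eta/3$,

$$\sum\Big[J_f(\nabla h_t)-\frac\gamma4\bar u_t\Big]\ge\sum\Big[\mathcal L_t(h_t)-\omega_te_t(f)-\frac{15}2\gamma u_t-\frac52\gamma\omega_t^2\Big]-\frac{2S\iota}\gamma .\tag{6}$$

**Validity of the instrument.** Take $f=g^\circ$, and condition on the past and on $Z_t,Z_t'$. Then $\omega_t$ is fixed and $|e_t(g^\circ)|\le3\sqrt S$. By (2), the conditional mean of $e_t(g^\circ)$ is at most $2\varepsilon$ in absolute value. Hoeffding's lemma with parameter $\gamma/S$, together with $2\varepsilon|\omega_t|\le\gamma\omega_t^2+\varepsilon^2/\gamma$, gives

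$$\sum\omega_te_t(g^\circ)\le\frac{11}2\gamma\sum\omega_t^2+\frac{S\iota+n\varepsilon^2}\gamma$$

with probability at least $1-\eta/3$. Finally,

$$J(\nabla h_t)\ge J_{g^\circ}(\nabla h_t)-\varepsilon\sqrt{\bar u_t}\ge J_{g^\circ}(\nabla h_t)-\gamma\bar u_t/4-\varepsilon^2/\gamma .$$

Substituting in (6) gives $n^{-1}\sum J(\nabla h_t)\ge\hat v$. Concavity of $J$ finishes the proof. ∎

### A.3 Proof of Proposition 5.5

Write $x=\operatorname{Cov}(\beta q,Y)$ and $V=\operatorname{Var}(\beta q)$. Then $\mathbb E\omega_t^2=V/2$. The variable $\omega_te_t(h_t)$ has conditional mean $\operatorname{Cov}(\beta q,Y-h_t)$ and conditional variance at most $9SV/2$. By the inequalities of Markov and Chebyshev, with probability at least $0.98$,

$$\frac1n\sum\omega_t^2\le50V,\qquad \frac1n\sum\omega_te_t(h_t)\ge x-\operatorname{Cov}(\beta q,\bar h)-22\sqrt{SV/n}.$$

By homogeneity, the definition of $\kappa_q$ gives $|\operatorname{Cov}(\beta q,h)|\le x\sqrt{\mathcal E(h)/\kappa_q}$. Combine these bounds with (4), (5) and convexity of $\mathcal E$, and minimize over the value of $\mathcal E(\bar h)$. With probability at least $0.98-\eta/3\ge0.94$,

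$$\hat v\ge x-\frac{x^2}{2(1-18\gamma)\kappa_q}-C\Big(\gamma V+\frac{\delta^2}\gamma\Big),\tag{7}$$

where $C$ is universal.

(a) By (3), $x^2/\kappa_q\le C_PV$. The witness property gives $V\le C_1\beta x$. For a small constant $\beta$, the right side of (7) is at least $x/2-C\delta^2$. Since $x\ge\beta/(C_1n_0)$, the claim follows.

(b) The witness property, (3) and $\kappa_q\le\mathcal E(g)$ place both $\kappa_q$ and $\operatorname{Cov}(q,Y)$ in $[c/n_0,C]$. Let $\vartheta'$ be a small constant multiple of $\vartheta$. Geometric grids with $O_\vartheta(\log(2n_0))$ points each therefore contain

- a value $\beta$ with $(1-\vartheta')\kappa_q\le x\le\kappa_q$, and
- a value $\gamma$ within a factor two of $\vartheta'/(n_0\kappa_q)$.

For this pair, $\gamma\lesssim\vartheta'$ and $V\le C_1^2n_0x^2\le C_1^2n_0\kappa_q^2$. Hence (7) is at least $\kappa_q/2-C\kappa_q(\vartheta'+n_0\delta^2/\vartheta')$. ∎

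## B Proofs of Results in Section 6

### B.1 Proof of Theorem 6.1

Write $n=n_0$. By averaging over permutations and internal randomization, take the test to be a symmetric function $\varphi(w_1,\dots,w_n)\in[0,1]$. Put $b=2(1+A)^2$, and let $L\ge2b$ be a large integer depending only on $A$.

Let $\mu'$ be the mean of $Ln$ outcomes. With probability at least $0.99$,

$$|\mu'-\mu|\le5/\sqrt{Ln}\le1/(4A).$$

Condition on such a value of $\mu'$.

**A linear path to the null.** For bounded $f$ and $\lambda\in[0,1]$, define

$$Nf(z)=\iint f(x,z,y)\,dx\,\nu(dy),\qquad \Lambda_\lambda f(x,z,y)=f(x,z,y)-\lambda(y-\mu')Nf(z).$$

These operators are known. They satisfy $N1=0$ and $\Lambda_\lambda1=1$. The measure defined by $P_\lambda f=P\Lambda_\lambda f$ has conditional form

$$P_\lambda(dx,dy\mid z)=P(dx,dy\mid z)-\lambda(r(z)-\mu')\,dx\,\nu(dy).$$

Since $|r-\mu'|\le1/(2A)$, Assumption 4.3 gives $P_\lambda\ge P/2$. Thus $P_\lambda$ is a probability law with the same distribution of $(X,Z)$ as $P$. Under $P_1$ the reduced form is the constant $\mu'$. Consequently

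$$P^{\otimes n}\varphi-P_1^{\otimes n}\varphi\ge0.8 .\tag{8}$$

The total mass of $|\nu|$ is at most $A$, so Cauchy–Schwarz gives $(Nf)^2\le A^2\mathbb E[f^2\mid Z]$. Hence $N$ and $\Lambda_\lambda$ both have squared norm at most $b$ as maps from $L^2(P_\lambda)$ to $L^2(P)$.

**The witness.** Define

$$\Psi(z;w_2,\dots,w_n)=\int_0^1\big(N\otimes\Lambda_\lambda^{\otimes(n-1)}\big)\varphi\,d\lambda .$$

Differentiating $\Lambda_\lambda^{\otimes n}\varphi$ in $\lambda$ gives the pointwise identity

$$\varphi-\Lambda_1^{\otimes n}\varphi=\sum_{i=1}^n(y_i-\mu')\Psi(z_i;w_{-i}).\tag{9}$$

Draw $Ln$ fresh observations. Let $\hat q(z)$ be the average of $\Psi(z;\cdot)$ over their subsets of size $n-1$.

**Its second moment.** Call a function *degenerate* if integrating out any one of its observation arguments gives zero. The Hoeffding decomposition under $P_\lambda$ is

$$\varphi=\sum_{T\subseteq[n]}\varphi_{\lambda,|T|}(w_T),\qquad \sum_k\binom nk\|\varphi_{\lambda,k}\|_{P_\lambda}^2\le1,$$

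with $P_\lambda$-degenerate components. The operator $N$ annihilates the terms that omit the first argument. The operator $\Lambda_\lambda$ fixes constants and maps $P_\lambda$-centered functions to $P$-centered functions. Therefore

$$\Psi=\sum_{T\subseteq\{2,\dots,n\}}\Psi_{|T|}(z;w_T),\qquad \Psi_k=\int_0^1(N\otimes\Lambda_\lambda^{\otimes k})\varphi_{\lambda,k+1}\,d\lambda .$$

Each $\Psi_k$ is $P$-degenerate in $w_T$, and $\|\Psi_k\|_P^2\le b^{k+1}/\binom n{k+1}$. Terms indexed by different subsets are orthogonal. Using $\binom{n-1}k/\binom{Ln}k\le L^{-k}$ and $n\binom{n-1}k=(k+1)\binom n{k+1}$, we get

$$\mathbb E\|\hat q\|_{L^2(P_Z)}^2=\sum_k\frac{\binom{n-1}k^2}{\binom{Ln}k}\|\Psi_k\|_P^2\le\frac bn\sum_{k\ge0}(k+1)\Big(\frac bL\Big)^k\le\frac{4b}n .\tag{10}$$

**Its covariance with the outcome.** Let

$$H=n\int\hat q(z)(r(z)-\mu')\,dP_Z(z).$$

Let $\mathsf U$ average a function over ordered $n$-tuples of distinct fresh observations. Let $D$ be the function $(y_1-\mu')\Psi(z_1;w_{-1})$ minus its $P$-integral in $w_1$. By (9),

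$$H=\mathsf U\varphi-\mathsf U\Lambda_1^{\otimes n}\varphi-n\,\mathsf UD .$$

By (8), $\mathbb EH\ge0.8$. Averaging multiplies the total variance of the order-$k$ Hoeffding components by $\binom nk/\binom{Ln}k\le L^{-k}$. The operator $\Lambda_1^{\otimes n}$ inflates it by at most $b^k$. So the first two terms each have variance at most $b/L$.

Next, $D=\sum_{T\subseteq\{2,\dots,n\}}D_{|T|}(w_1;w_T)$, where $D_k$ is degenerate in all $k+1$ arguments and $\|D_k\|_P\le\|\Psi_k\|_P$. Symmetrization does not increase norms, so

$$\mathbb E(n\,\mathsf UD)^2\le n^2\sum_k\frac{\binom{n-1}k^2}{\binom{Ln}{k+1}}\,\frac{b^{k+1}}{\binom n{k+1}}\le\sum_{k\ge0}(k+1)^2\Big(\frac bL\Big)^{k+1}\le\frac{12b}L .$$

Thus $\operatorname{Var}H\le36b/L$. For large $L$, we have $H\ge0.6$ with probability at least $0.99$. By (10), $\|\hat q\|_{L^2(P_Z)}^2\le400b/n$ with probability at least $0.99$. On these events,

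$$n\operatorname{Cov}(\hat q,Y)\ge H-n|\mu'-\mu|\,\|\hat q\|_{L^2(P_Z)}\ge0.6-100\sqrt{b/L}\ge\tfrac12 .$$

Hence $\hat q$ is a witness with $C_1=800b$. The three exceptional events have total probability at most $0.03$. ∎

### B.2 Proof of Corollary 6.3

**Upper bound.** Let $R_1^2=\operatorname{Var}r(Z)\ge R^2$, and form (1) with $n=\lceil400\sqrt m/R^2\rceil$. Then

$$\operatorname{Cov}(\hat q,Y)=\frac1n\sum_iY_i(r(Z_i)-\mu)$$

has mean $R_1^2$ and variance at most $R_1^2/n$. Also $\mathbb E\operatorname{Var}(\hat q)\le R_1^2+m/n$. So, with probability at least $0.98$,

$$\operatorname{Cov}(\hat q,Y)\ge R_1^2/2,\qquad \operatorname{Var}(\hat q)\le100(R_1^2+m/n).$$

On this event $R^2(R^2+m/n)^{-1}\hat q$ is a witness of order $n$ with $C_1=200$. Apply Lemma 5.2, Theorem 5.3 and Proposition 5.5(a).

**Lower bound.** Pair the instrument values, and give the two members of each pair opposite random signs $\sigma_z$. Give an unpaired value $\sigma_z=0$. Let $M$ be a large constant, and draw $\xi\in\{\pm1\}$ with $\mathbb E[\xi\mid Z=z]=MR\sigma_z$. Given $\xi$, independently draw $X$ with density $1+\xi(x_1-\frac12)$ and a Bernoulli outcome with mean $\frac12+2\xi/M$.

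Then $r(z)=\frac12+2R\sigma_z$, and (2) holds with $g=24x_1/M$ plus a constant. These laws belong to $\mathcal P$. The choice $\sigma=0$ is a null law. With $\sigma'$ an independent copy of $\sigma$, the $n$-sample mixture satisfies

$$1+\chi^2\le\mathbb E\big(1+M^2R^2\langle\sigma,\sigma'\rangle/m\big)^n\le\exp(Cn^2R^4/m).$$

Thus $n_{\rm imp}\ge n_{\rm det}\gtrsim\sqrt m/R^2$. ∎

### B.3 Proof of Theorem 6.4

We may assume $\zeta<d/\alpha$ and $n=\lfloor R^{-d/\alpha+\zeta}\rfloor$. Treat abstention as $\hat a=0$. Fix an integer $L$ with $(L+1)\zeta>d/\alpha$. Constants may depend on $L$.

Partition the cube into cells $Q_i$ of side $\ell=1/\lfloor c_1R^{-1/\alpha}\rfloor$, where $c_1$ is chosen last. Link two cells if their centers are within $3\ell$ in the sup norm.

**Flattening a ramp on a set of cells.** Let $\chi_i$ be a smooth cutoff at scale $\ell$. It equals one on $Q_i$ and is supported in the concentric cube of side $2\ell$. For a connected set $T$ of cells, let $x_T$ be the first coordinate of one of its centers, and put

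$$f_T(x)=\Big(1-\prod_{i\in T}(1-\chi_i(x))\Big)(x_T-x_1).$$

For a general set $F$, let $f_F$ be the sum of $f_T$ over its connected components. These summands have disjoint supports, so

$$\nabla(x_1+f_F)=0\quad\text{on every cell of }F.\tag{11}$$

Define the Möbius transform

$$\hat f_T=\sum_{F\subseteq T}(-1)^{|T\setminus F|}f_F,\qquad\text{so that}\qquad f_F=\sum_{T\subseteq F}\hat f_T .$$

If $T$ splits into two nonempty unlinked parts $T_1,T_2$, then $f_F=f_{F\cap T_1}+f_{F\cap T_2}$ for $F\subseteq T$, and hence $\hat f_T=0$.

Let $\mathcal T$ be the family of nonempty connected sets of at most $L+1$ cells. For $T\in\mathcal T$, the function $\hat f_T$ is supported within $\ell$ of its cells, and its derivatives of order $j\ge0$ are $O(\ell^{1-j})$. Each cell meets boundedly many of these supports.

**The prior.** Choose a polynomial $B$ with

$$\int_1^2B(\theta)\,d\theta=0,\qquad \int_1^2B(\theta)\theta^j\,d\theta=\int_1^2\theta^j\,d\theta\quad(1\le j\le L+1).\tag{12}$$

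It exists because the Gram matrix of the monomials is invertible. Draw independent $\theta_i\in[1,2]$ with density proportional to $\exp(2n\ell^d\theta)$. Independently draw $\sigma_T$ uniform on $[-1,1]$ for $T\in\mathcal T$.

Let $\theta(x)=\theta_i$ on $Q_i$, and let $X$ have density $\theta/\int\theta$. Generate $(Z,Y)$ as in $\mathcal P_R$. For a large constant $M$, put

$$\tilde g=x_1+\sum_{T\in\mathcal T}\hat f_T\,\big(B_T+M\sigma_T\big),\qquad B_T=\prod_{i\in T}B(\theta_i).$$

Then $\|\tilde g-x_1\|_\infty\le C_M\ell$ and $\|\tilde g\|_{C^s}\le C_M\ell^{-\alpha}$.

The mean of $X_1$ differs between the two arms by $\operatorname{Var}(X_1)/(2\operatorname{Var}Z)\ge1/12$. For small $R$, the corresponding difference $\varrho$ for $\tilde g$ is therefore at least $1/24$. Set $g=R\tilde g/\varrho$, plus the constant that makes (2) hold. For small $c_1$ we have $g\in\mathcal G_s$. The observable law depends only on $\theta$, and $I(a)$ has the sign of

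$$\tilde I(a)=\int\theta\,\nabla\tilde g\cdot a\,dx .$$

**The posterior mean vanishes.** Reveal a Poisson process of intensity $2n\theta(x)$. Uniformly in $\theta$, it has at least $n$ points with probability $1-o(1)$. From these points the sample can be simulated, since the law of $(Z,Y)$ given $X$ is known.

Let $N_i$ be the cell counts. Under the posterior, the $\theta_i$ are independent with densities proportional to $\theta^{N_i}$. The $\sigma_T$ keep their prior law.

Consider the event that every sup-norm ball of radius $3(L+2)\ell$ about a cell center contains at most $L$ points. Its complement has probability

$$O\big(\ell^{-d}(n\ell^d)^{L+1}\big)=O\big(R^{(L+1)\zeta-d/\alpha}\big)=o(1).$$

Condition on data in this event, and let $F$ be the set of occupied cells. For any cell $i$, all components of $F\cup\{i\}$ have at most $L+1$ cells.

Weighting the posterior by $\theta_i$ raises $N_i$ by one. By (12), under this weighted law $B(\theta_j)$ has mean $1$ if $j\in F\cup\{i\}$, and mean $0$ otherwise. Thus, for $x\in Q_i$, (11) gives

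$$\mathbb E[\theta_i\nabla\tilde g(x)]=\mathbb E[\theta_i]\ \nabla\Big(x_1+\sum_{T\subseteq F\cup\{i\}}\hat f_T\Big)(x)=0 .\tag{13}$$

**No direction has a reliable sign.** Condition also on the output $a$ of the rule, which carries no further information about $(\theta,\sigma)$. Define

$$c_{T,i}=\int_{Q_i}a\cdot\nabla\hat f_T,\qquad c_T(\theta)=\sum_i\theta_ic_{T,i},\qquad \tau_T^2=\sum_ic_{T,i}^2,\qquad \tau^2=\sum_{T\in\mathcal T}\tau_T^2 .$$

On $Q_i$ we have $\nabla\hat f_{\{i\}}=-\nabla x_1$. Hence $\tilde I(a)=I_0+MI_1$, where

$$I_0=-\sum_i\theta_ic_{\{i\},i}+\sum_TB_Tc_T(\theta),\qquad I_1=\sum_T\sigma_Tc_T(\theta).$$

If $\tau=0$, then $\tilde I(a)=0$. Suppose $\tau>0$. By (13), $\mathbb EI_0=0$. Each summand of $I_0$ is independent of all but boundedly many others, so $\mathbb EI_0^2\le C\tau^2$.

Each linear form $c_T$ has boundedly many nonzero coefficients, and the posterior densities are at most $2^L$. Therefore $P(|c_T(\theta)|<u\tau_T)\le Cu$ for $u>0$. By Markov's inequality, with probability at least $1-2Cu$, the sets $T$ for which this occurs carry at most half of $\tau^2$. In that case

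$$\sum_Tc_T(\theta)^2\ge u^2\tau^2/2 .$$

Given $\theta$, the variable $I_1$ is symmetric and log-concave, with variance $\frac13\sum_Tc_T(\theta)^2$. A log-concave density on the line is bounded by a universal constant divided by its standard deviation. It follows that

$$P\big(\tilde I(a)>0\big)\le\frac12+2Cu+\frac{C\,\mathbb E|I_0|}{Mu\tau}\le\frac12+2Cu+\frac{C'}{Mu}.$$

The constants here do not depend on $M$, $\ell$ or $a$. Choose $u$ small and then $M$ large, so that the right side is at most $0.6$. The prior average of $P(I(\hat a)>0)$ is then at most $0.6+o(1)$, which proves the first claim.

A rule as in Definition 4.2 has $P(I(\hat a)>0)\ge0.8$ on $\mathcal P_R$. This gives the lower bound on $n_{\rm imp}$. ∎

## C Proofs of Results in Section 7

### C.1 Proof of Theorem 7.1

**One run.** For $Q\ge100\delta$, run the algorithm with $\gamma=\delta/Q$ and $q_t=\langle\theta_t,\psi\rangle$. Put

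$$\xi_t=\tfrac12\big(\psi(Z_t)-\psi(Z_t')\big)e_t(h_t),\qquad\text{so that}\qquad \|\xi_t\|\le3\sqrt S .$$

Start from $\theta_1=0$, and let $\theta_{t+1}$ be the projection of $\theta_t+Q\xi_t/(3\sqrt{Sn})$ onto the ball of radius $Q$. The regret calculation in A.2 gives

$$\sum\omega_te_t(h_t)=\sum\langle\theta_t,\xi_t\rangle\ge Q\Big\|\sum\xi_t\Big\|-3Q\sqrt{Sn}.$$

The conditional mean of $\xi_t$ is $\operatorname{Cov}(\psi,Y-h_t)$. A Hilbert-space martingale with $n$ increments of norm at most $D$ exceeds $x$ in norm with probability at most $2e^{-x^2/(2nD^2)}$ (Pinelis, 1994). Thus $\|n^{-1}\sum\xi_t\|\ge\Delta(\bar h)-9\delta$ with probability at least $1-2\eta/3$. Using (5) and $|\omega_t|\le Q$, we obtain, with probability at least $1-\eta$,

$$\hat v\ge\Big(1-\frac{18\delta}Q\Big)\Big[\tfrac12\mathcal E(\bar h)+Q\Delta(\bar h)\Big]-C_2Q\delta ,\tag{14}$$

where $C_2$ is universal. This bound does not use approximability of $g$.

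**Proof of (a).** Run all $Q=100\cdot2^i\delta$ with $0\le i\le\log_2n$, each at level $\eta/(1+\log_2n)$. Keep the largest certificate, or return $(\hat a,\hat v)=(0,0)$ if none is positive. Validity follows from Theorem 5.3.

Let $t=C_3\delta$ with $C_3$ large. We show that $\hat v\ge\kappa(2t)/2$. We may assume $\Delta(0)>2t$, since otherwise $\kappa(2t)=0$. By (3), $\Delta(0)-\Delta(h)\le\sqrt{C_P\mathcal E(h)}$, so

$$\sqrt{C_P\kappa(t)}\ge\Delta(0)-t\ge t .$$

The function $\kappa(\cdot)$ is convex and nonincreasing, with $\kappa(0)\le S$. So there is $Q_*\ge0$ such that

$$\tfrac12\kappa(t')\ge\tfrac12\kappa(t)-Q_*(t'-t)\qquad(t'\ge0).$$

Taking $t'=\Delta(0)$ and $t'=0$ gives

$$\frac t{2C_P}\le\frac{\sqrt{\kappa(t)}}{2\sqrt{C_P}}\le Q_*\le\frac S{2t}\le n\delta .$$

Hence some grid value lies in $[Q_*,2Q_*]$. For that run, the choice $t'=\Delta(\bar h)$ shows that the bracket in (14) is at least $\kappa(t)/2+Q_*t$. Since $\kappa(t)\le4C_PQ_*^2$,

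$$\hat v\ge\tfrac12\kappa(t)+Q_*\big(t/2-36C_P\delta-2C_2\delta\big)\ge\tfrac12\kappa(t)\ge\tfrac12\kappa(2t).$$

**Proof of (b).** Take $h\in\mathcal V$ with $\Delta(h)\le c/\sqrt n$. Put

$$\rho(Z)=\mathbb E[Y-h(X)\mid Z]-\mathbb E[Y-h(X)],\qquad \xi=Y-\mathbb E[Y\mid X,Z].$$

Then $|\rho|\le c/(\pi_0\sqrt n)$. For small $c$,

$$dP'=\Big(1-\frac{\rho(Z)\,\xi}{\mathbb E[\xi^2\mid Z]}\Big)dP$$

defines a probability law with the same distribution of $(X,Z)$. Under $P'$, the function $h$ plus a constant satisfies (2). For this response every gain is at most $\mathcal E(h)/2$, so $P'(\hat v>\mathcal E(h)/2)\le\eta$.

Moreover $\chi^2(P'\|P)\le c^2/(\pi_0^3n)$. For small $c$, the two $n$-sample laws are within $\eta$ in total variation. Thus $P(\hat v>\mathcal E(h)/2)\le2\eta$. Let $\mathcal E(h)$ decrease to $\kappa(c/\sqrt n)$. ∎

### C.2 Proof of Theorem 7.2

**Upper bound.** Returning zero has regret $O(R^2)$. For the other term, let $b(h)=\operatorname{Cov}(Z,h(X))$. By (3) and the Riesz theorem, the minimum-energy solution $h_*$ satisfies

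$$\langle\nabla h_*,\nabla h\rangle=\theta_*b(h)\quad(h\in H^1),\qquad \theta_*=\kappa/b(g),\qquad |\theta_*|\asymp R .$$

Perform one run from C.1 on the unit ball of $\mathcal H_K$. Use $\psi(z)=z$, $Q=CR\ge|\theta_*|$, $\eta=1/30$ and $\delta^2=S\log(3/\eta)/n$, so the term $\varepsilon^2$ is omitted from (4). If $Q<100\delta$, return zero instead; the regret is then $O(R\delta)$.

The bracket in (14) is at least

$$\tfrac12\mathcal E(\bar h)+\theta_*b(g-\bar h)=\tfrac12\kappa+\tfrac12\mathcal E(\bar h-h_*).$$

Let $f$ be the energy projection of $g$ from Lemma 5.2. The field $\nabla(g-f)$ is orthogonal to all gradients from $\mathcal H_K$. Hence $J(\hat a)=J_f(\hat a)$, and

$$|\theta_*b(g-f)|=|\langle\nabla(h_*-\bar h),\nabla(g-f)\rangle|\lesssim K^{-\alpha}\sqrt{\mathcal E(\bar h-h_*)} .$$

By (6), $J_f(\hat a)\ge\hat v-n^{-1}\sum\omega_te_t(f)$. By Azuma's inequality, the last average is at most $Q|b(g-f)|+CQ\delta$ with probability at least $1-\eta$. Combining these facts with (14), with probability at least $9/10$,

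$$\frac\kappa2-J(\hat a)\le CR\delta+CK^{-\alpha}\sqrt{\mathcal E(\bar h-h_*)}-\tfrac14\mathcal E(\bar h-h_*)\lesssim\frac{R\,\Sigma_K}{\sqrt n}+K^{-2\alpha}.$$

Take $K\asymp(n/R^2)^{1/(2\alpha+d)}$. At $\alpha=d/2$ we need only consider $R^2\ge1/n$, and then $\Sigma_K\lesssim\log(2n)$.

**A family for the lower bounds.** Fix a smooth $\phi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on $[1/3,2/3]$. For a density $p$ close to one and a small constant $c_1$, let $X$ have density

$$p(x)-(2z-1)c_1\phi'(x_1)$$

given $Z=z$. Let $Y$ be Bernoulli with mean $\frac12+RZ$ given $(X,Z)$. Put

$$R'=\frac R{2c_1\int\phi^2},\qquad g_0(x)=R'\int_0^{x_1}\phi .$$

Integration by parts shows that $h$ solves (2), up to a constant, exactly when $\int\nabla g_0\cdot\nabla h\,dx=\int|\nabla g_0|^2dx$. In particular, $g_0+w$ is a solution whenever $w$ is compactly supported in the slab $1/3<x_1<2/3$. Also $\kappa\le\mathcal E(g_0)\le C_0R^2$.

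The quantity $\mathcal E(h)-\|\nabla h-\nabla g_0/p\|^2$ is the same for all solutions $h$, and so it is at most $\kappa$. Therefore every solution satisfies

$$\frac\kappa2-J_h(a)\ge\tfrac12\|a-\nabla h\|^2-\tfrac12\|\nabla h-\nabla g_0/p\|^2 .\tag{15}$$

**The nonparametric term.** Fix a small $\vartheta>0$. Choose a smooth $\chi$, compactly supported in the unit cube, with $\int(\partial_1\chi)^2=1$ and $\sum_{j>1}\int(\partial_j\chi)^2\le\vartheta$. A bump that oscillates rapidly in $x_1$ will do.

Divide the slab into $k$ cubes of side $\ell$ with corners $x^{(i)}$. Take $k$ to be a large constant multiple of $\min\{n,(n/R^2)^{d/(2\alpha+d)}\}$. For $\sigma\in\{\pm1\}^k$, set

$$w=\beta\ell\sum_i\sigma_i\chi\big((x-x^{(i)})/\ell\big),\qquad g=g_0+R'w,\qquad p=1-\partial_1w,\qquad \beta^2=c_2k/n .$$

For small $c_2$ these pairs belong to the class, because $\beta$ and $R\beta\ell^{-\alpha}$ are both $O(\sqrt{c_2})$.

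The Varshamov–Gilbert bound gives $2^{k/8}$ sign vectors whose gradients are pairwise at squared distance at least $cR'^2\beta^2$. Their $n$-sample Kullback–Leibler divergences are $O(n\beta^2)=O(c_2k)$. By Fano's inequality (Tsybakov, 2009), every rule has

$$\|\hat a-\nabla g\|^2\ge c_3R'^2\beta^2$$

with probability at least $1/2$ for some $\sigma$. Here $c_3$ does not depend on $\vartheta$.

On the other hand, $1+\partial_1w-1/p=O_\chi(\beta^2)$, so

$$\|\nabla g-\nabla g_0/p\|^2\le R'^2\beta^2(2\vartheta+C_\chi\beta^2).$$

Choose $\vartheta$ and then $c_2$ small. By (15), the regret is at least of order

$$R^2k/n\asymp\min\{R^2,(R^2/n)^{2\alpha/(2\alpha+d)}\}.$$

**The parametric term.** Fix a nonzero smooth bump $w$ in the slab, small enough that $g_0\pm w\in\mathcal G_s$. Take $p=1$ or $p=1+\beta\partial_1w$, with $\beta=c/\sqrt n$. The two $n$-sample laws are within $1/10$ in total variation, and each is compatible with both responses $g_0\pm w$.

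Suppose a rule has regret at most $\rho$ with probability $9/10$ in all four cases. By a union bound, some direction $a$ has regret at most $\rho$ in all four at once. Apply (15) with $h=g_0$, and use $J_{g_0\pm w}(a)=J_{g_0}(a)\pm\int p\,\nabla w\cdot a$. This gives

$$\int|a-\nabla g_0|^2\le2\rho,\qquad \Big|\int\nabla w\cdot a\Big|\le\rho,\qquad \Big|\int(1+\beta\partial_1w)\nabla w\cdot a\Big|\le\rho+CR^2\beta^2 .$$

Subtracting the last two integrals yields

$$\beta\Big(R'\int(\partial_1w)^2-C\sqrt\rho\Big)\le2\rho+CR^2\beta^2 .$$

Hence $\rho\gtrsim\min\{R^2,R/\sqrt n\}$. The two lower bounds together prove the theorem. ∎
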